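\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=27mm]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\C}{\mathscr{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\renewcommand{\thelem}{B\arabic{lem}}

\title{A Short Proof of the Asymptotic Optimality of Cross-Validation based
Hyper-parameter Estimators for Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mu, Chen and Ljung studied which cross validation (CV) methods are
asymptotically optimal (a.o.) for tuning a regularized least squares estimator
of fixed dimension. They treat the methods one at a time, mostly through matrix
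derivatives of the cost functions. We give one short proof for all the methods.
After its unregularized value is subtracted, each cost is approximately a
quadratic function of one matrix, and the methods differ only through a scale
factor and two statistics that do not involve the hyper-parameter. This yields
the theorems on generalized, leave-one-out, leave $k$-out and hold out CV, with
convergence of minimizers where only stationary points were treated before. It
also shows that the theorem on $r$-fold CV is false as stated. We prove it under
a balance condition on the folds, and show that the condition is necessary in a
scalar Gaussian model.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Cross validation, regularized
least squares, ridge regression, asymptotic optimality.}

\section{Introduction}

The data in this paper follow the linear model
\[
y_i=x_i^T\beta+\varepsilon_i,\quad i=1,\dots,n,\qquad\text{or}\qquad
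y=X\beta+\varepsilon .
\]
The regressors $x_i\in\mathbb R^p$ are deterministic, and the noises are
i.i.d.\ and centred, with variance $\sigma^2\in(0,\infty)$. With $H=X^TX$, the
least squares (LS) and regularized least squares (RLS) estimators are
\begin{equation}\label{rls}
b=H^{-1}X^Ty,\qquad \widehat\beta=(H+P)^{-1}X^Ty,\qquad P=\sigma^2K(\eta)^{-1}.
\end{equation}
The kernel matrix $K(\eta)$ depends on a hyper-parameter
$\eta\in\Omega\subset\mathbb R^m$, which has to be tuned. Ridge regression is the
case $P=\eta I_p$, $\Omega=[0,\infty)$.

\subsection{Earlier Work}

Generalized CV for ridge regression was studied in \cite{GHW}, and its optimality
in growing dimension in \cite{Li}. For fixed $p$, it was shown in \cite{MCL18}
that tuning by Stein's unbiased risk estimator has the same limit as tuning by
the risk. Mu, Chen and Ljung \cite{MCL} took up this question for CV, and their
Theorems 1--6 are our subject. Conclusions of the same kind are reported for
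system identification in \cite{MC24}. We have seen only the abstract of that
article, so our comparisons and corrections refer to \cite{MCL}. Leave-one-out
tuning with i.i.d.\ data and a penalty $n$ times larger than ours is analysed in
\cite{DHH}.

Several of our ingredients are known. Centring and rescaling a cost is the method
of \cite{MCL18}, and is used in \cite{MCL} for generalized CV. The shifted kernel
$K+\sigma^2H^{-1}$ also appears in \cite{MCL18}. Deletion formulas for LS and
averages over validation sets are standard in model selection \cite{Shao,Zhang}.
Our statistic $V$ is a variance estimator of jackknife type \cite{SW}, which for
$k=1$ is the one in \cite{White}.

\subsection{Problem Statement}

We want one elementary argument for Theorems 1--6 of \cite{MCL}. For the methods
that split the data, that paper finds no centring of the cost. It differentiates
each cost with respect to $K$ and estimates the resulting matrix sums separately
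in each regime. We observe that \emph{the cost of the same CV method applied to
the LS estimator} is always a suitable centring. Expanding a square then gives
the exact identity \eqref{exact}, and what remains is to find the limits of one
vector and one matrix. No CV cost has to be differentiated explicitly.

Our theorems are numbered as in \cite{MCL}. They contain the statements made
there, except at two points where the literal statement is false.
\begin{enumerate}[1)]
\item For $r$-fold CV, Theorems 4 and 6.5 of \cite{MCL} overlook a term that can
diverge. We give the corrected statements and a counterexample
(Proposition~\ref{prop}).
\item For a general kernel, minimization has to be confined to a compact set, as
it is in the proof in \cite{MCL} (Remark~\ref{compact}). For ridge regression we
treat the whole half-line.
\end{enumerate}

Sections \ref{s2} and \ref{s3} fix the optimality criterion and the CV methods.
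Section~\ref{s4} states the results and Section~\ref{s5} concludes. Appendix~A
deduces the results from three lemmas, which are proved in Appendix~B.

\section{Definition of the Optimality Criterion}\label{s2}

The benchmark is
\[
W(\eta)=\beta^TK^{-1}\Sigma^{-1}K^{-1}\beta-2\Tr(\Sigma^{-1}K^{-1}),
\qquad K=K(\eta),
\]
with $\Sigma$ as below. It arises in \cite{MCL18,MCL} as the limit of the centred
and rescaled prediction risk.

\begin{assum}\label{a1}
The dimension $p$ is fixed, $H/n\to\Sigma\succ0$, and $K(\eta)$ is symmetric
positive definite in the interior of $\Omega$.
\end{assum}

\begin{assum}\label{a2}
The set $\eta^*$ of global minimizers of $W$ is nonempty, and its points are
isolated and interior to $\Omega$.
\end{assum}

For ridge regression,
$\sigma^4W(\eta)=\eta^2\beta^T\Sigma^{-1}\beta-2\eta\sigma^2\Tr\Sigma^{-1}$. So
Assumption~\ref{a2} says that $\beta\ne0$, and
$\eta^*=\sigma^2\Tr\Sigma^{-1}/\beta^T\Sigma^{-1}\beta$ is the only stationary
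point of $W$.

Call $\mathscr X\subset\Omega$ \emph{admissible} if it is compact and $K$ is
continuous and positive definite on it. The distance between two sets is the
infimum of the distances between their points. Let $\C$ be a cost function and
$\widehat\eta$ the estimator that minimizes it.

\begin{defn}\label{d1}
The estimator is a.o.\ on a set $\mathscr X$ if the distance between $\eta^*$ and
the set of minimizers of $\C$ on $\mathscr X$ tends to zero in probability. It is
a.o.\ if this holds on every admissible set that meets $\eta^*$.
\end{defn}

\begin{defn}\label{d2}
The estimator is a.o.\ to the first order if the distance between the sets of
stationary points of $\C$ and of $W$ tends to zero in probability.
\end{defn}

\section{Brief Review of CV Methods}\label{s3}

For $s\subset\{1,\dots,n\}$ of size $k$, let $X_s,y_s,\varepsilon_s$ consist of
the rows indexed by $s$, and put $H_s=X_s^TX_s$ and $T_s=H-H_s$. The RLS
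estimator trained on the other rows is
$\widehat\beta_{s^c}=(T_s+P)^{-1}X_{s^c}^Ty_{s^c}$. Given a family of validation
sets of size $k$, write $\av{\cdot}$ for the average over $s$ in the family. The
associated cost is
\begin{equation}\label{cv}
\C=\frac1k\av{\|y_s-X_s\widehat\beta_{s^c}\|^2}.
\end{equation}
Leave $k$-out CV (LKOCV) uses all sets of size $k$, and leave-one-out CV (LOOCV)
is its case $k=1$. For $n=kr$ with $r\ge2$, $r$-fold CV (RFCV) uses the $r$
consecutive blocks $s_1,\dots,s_r$, called folds. Hold out CV (HOCV) uses a
single fold. Finally, generalized CV (GCV) has the cost
\[
\C_{\rm gcv}=\frac{\|y-X\widehat\beta\|^2}{n(1-\Tr(M)/n)^2},\qquad
M=X(H+P)^{-1}X^T.
\]
We suppose that $k/n\to\lambda\in[0,1)$ and put $\mu=1-\lambda$. For GCV, put
$\mu=1$.

\section{Main Results}\label{s4}

Let $\C^0$ be the value of the cost at $P=0$. It does not depend on $\eta$. All
the positive results rest on the following limit:
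\begin{equation}\label{limit}
\mu^2n^2\big(\C(\eta)-\C^0\big)/\sigma^4\to W(\eta)
\quad\text{in probability, uniformly on admissible sets.}
\end{equation}
We write $e=y-Xb$ for the LS residual and $\widehat\sigma^2=\|e\|^2/n$.

\subsection{Asymptotic Optimality of the GCV Estimator}

\begin{thm}\label{t1}
Under Assumptions \ref{a1}--\ref{a2}, $\widehat\sigma^2\to\sigma^2$ and
\[
n^2\big(\C_{\rm gcv}(\eta)-\widehat\sigma^2(1+2p/n+3p^2/n^2)\big)/\sigma^4
\to W(\eta)
\]
in probability, uniformly on admissible sets, and $\widehat\eta_{\rm gcv}$ is a.o.
\end{thm}

\begin{rem}\label{compact}
Assumptions \ref{a1}--\ref{a2} do not imply a.o.\ on all of $\Omega$. Take
$p=x_i=\beta=\sigma=1$ and Gaussian noise. As a function of $P>0$, the GCV cost
is $n^2(\widehat\sigma^2+b^2t^2)/(n-1+t)^2$ with $t=P/(n+P)$. It is least at
$t=\widehat\sigma^2/((n-1)b^2)$, that is, at
$\widehat P=\widehat\sigma^2/b^2+O_p(1/n)$. By the central limit theorem,
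$\widehat P\in(1/2,1)$ with probability tending to $1/2$. Now let
$\Omega=(-1,1)\cup(2,\infty)$, with $P=1+\eta^2$ on the first interval and
$P=1-1/\eta$ on the second. Then $\eta^*=\{0\}$, but on the above event the only
global minimizer of the cost exceeds $2$.
\end{rem}

\subsection{Asymptotic Properties of the Other CV Estimators}

The next two assumptions also come from \cite{MCL}.

\begin{assum}\label{a3}
$E\varepsilon_i^4<\infty$, $\|x_i\|\le c$ for all $i$ and $n$, and $K$ is
continuously differentiable in the interior of $\Omega$.
\end{assum}

\begin{assum}\label{a4}
If $\lambda>0$, then $H_s/k\to\Sigma$ for every choice of sets $s=s(n)$ of size
$k$; equivalently, $\max_s\|H_s/k-\Sigma\|\to0$. For RFCV and HOCV we need this
only for the folds.
\end{assum}

The two statistics that govern the cost \eqref{cv} are
\begin{equation}\label{aV}
a=\frac nk\av{F_su_s},\quad V=\frac{\av{u_su_s^T}}{\mu k},
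\qquad\text{where}\quad u_s=\sum_{i\in s}x_ie_i,\quad F_s=nT_s^{-1}HT_s^{-1}.
\end{equation}
We shall see that \eqref{limit} holds whenever $a\to0$ and $V\to\sigma^2\Sigma$.
As in \cite{MCL}, $\partial/\partial K$ treats the entries of $K$ as independent
variables. Put
\[
\Gamma=2\sigma^4K^{-1}\Sigma^{-1}K^{-1}(K-\beta\beta^T)K^{-1}.
\]

\subsubsection{The LOOCV and LKOCV Estimators}

\begin{thm}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, LOOCV satisfies \eqref{limit}, and
$n^2\partial\C_{\rm loocv}/\partial K\to\Gamma$ in probability. The estimator
$\widehat\eta_{\rm loocv}$ is a.o.\ and a.o.\ to the first order.
\end{thm}

\begin{thm}\label{t3}
Let Assumptions \ref{a1}--\ref{a3} hold, and also Assumption \ref{a4} if
$0<\lambda<1$. Then LKOCV satisfies \eqref{limit}, and
$\widehat\eta_{\rm lkocv}$ is a.o.\ and a.o.\ to the first order.
\end{thm}

\subsubsection{The RFCV Estimator}

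Define
\[
D_n=\frac1{nr^2}\sum_{j,l=1}^r\|H_{s_j}-H_{s_l}\|^2,\qquad
S_n'=\frac1n\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_jx_ix_j^T,
\]
where $A_{ij}=1$ if $i$ and $j$ share a fold and $A_{ij}=-1/(r-1)$ otherwise. The
number $D_n$ measures the imbalance between the folds.

\begin{thm}\label{t4}
Let Assumptions \ref{a1}--\ref{a4} hold.
\begin{enumerate}[1)]
\item If $r\to\infty$ and $D_n\to0$, then RFCV satisfies \eqref{limit}, and
$\widehat\eta_{\rm rfcv}$ is a.o.\ and a.o.\ to the first order.
\item If $r$ is fixed, then
\begin{equation}\label{rf}
n^2\frac{\partial\C_{\rm rfcv}}{\partial K}
=\frac{r^2}{(r-1)^2}\big(\Gamma+2\sigma^2K^{-1}\Sigma^{-1}S_n'\Sigma^{-1}K^{-1}\big)
-2\sigma^2K^{-1}a\beta^TK^{-1}+o_p(1),
\end{equation}
where $E\|a\|^2=O(D_n)$. The matrix $S_n'$ has mean zero and bounded variance,
and does not tend to zero in probability. In general $\widehat\eta_{\rm rfcv}$ is
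not a.o.\ to the first order.
\end{enumerate}
\end{thm}

Since $D_n\le c^4k^2/n$, the condition $D_n\to0$ is automatic when
$r/\sqrt n\to\infty$. Neither this condition nor the term containing $a$ in
\eqref{rf} appears in \cite{MCL}. Both are needed.

\begin{prop}\label{prop}
Consider ridge regression with $p=1$, $x_i^2\ge1$ and Gaussian noise, under
Assumptions \ref{a1}--\ref{a4}. If $r\to\infty$, then $D_n\to0$ is necessary for
$\widehat\eta_{\rm rfcv}$ to be a.o., a.o.\ on $[0,\infty)$, or a.o.\ to the
first order. If $r$ is fixed, it is necessary for the term containing $a$ in
\eqref{rf} to be $o_p(1)$. The model with $x_i^2=1+i^{-1/4}$ and $\beta\ne0$
satisfies all the assumptions, yet $D_n\to\infty$ both for fixed $r$ and for
$k=r^7\to\infty$.
\end{prop}

\begin{rem}
The proof in \cite{MCL} takes a factor that depends on $s$, and converges to a
constant, out of the sum of the vectors $X_s^T(y_s-X_s\widehat\beta)$. These
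vectors have order $\sqrt k$ and cancel to order $1$, so the step loses the
contribution of $a$. The same step is used there for LKOCV. In that case
Lemma~\ref{stat} shows that $a$ is indeed negligible.
\end{rem}

\subsubsection{The HOCV Estimator}

\begin{thm}\label{t5}
Let Assumptions \ref{a1}--\ref{a4} hold, let $r$ be fixed, and let $s$ be the
validation fold. With $g_s=(X_s^T\varepsilon_s-r^{-1}X^T\varepsilon)/\sqrt n$,
\[
n^{3/2}\frac{\partial\C_{\rm hocv}}{\partial K}
=-\frac{2\sigma^2r^3}{(r-1)^2}K^{-1}\Sigma^{-1}g_s\beta^TK^{-1}+o_p(1).
\]
In general $\widehat\eta_{\rm hocv}$ is not a.o.\ to the first order.
\end{thm}

\subsection{Asymptotic Optimality for Ridge Regression}

\begin{thm}\label{t6}
Let $P=\eta I_p$.
\begin{enumerate}[1)]
\item Under the hypotheses of Theorems \ref{t1}, \ref{t2}, \ref{t3} and
\ref{t4}.1 respectively, the GCV, LOOCV, LKOCV and RFCV estimators are a.o.\ on
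all of $[0,\infty)$.
\item Under Assumptions \ref{a1}--\ref{a4} with $r$ fixed, the RFCV and HOCV
estimators are never a.o., a.o.\ on $[0,\infty)$, or a.o.\ to the first order.
\end{enumerate}
\end{thm}

\section{Conclusions}\label{s5}

Comparing a CV cost with its LS counterpart reduces its asymptotic optimality to
two limits, $a\to0$ and $V\to\sigma^2\Sigma$. The first expresses balance between
the validation sets, and the second requires many of them. LKOCV has both
properties. RFCV has both when its folds are numerous and balanced. With a fixed
number of folds $V$ stays random, and for HOCV the vector $a$ has order $\sqrt n$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Results}

Random quantities converge in probability unless stated otherwise, and matrix
norms are spectral norms. For GCV, set $a=0$ and $V=\sigma^2\Sigma$. For every
method define the quadratic function of a $p\times p$ matrix
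\begin{equation}\label{w}
w(Q)=2a^TQb+\mu^{-2}\big[\beta^TQ^T\Sigma^{-1}Q\beta
-2\Tr(\Sigma^{-1}Q\Sigma^{-1}V)\big].
\end{equation}
In Appendix B, Lemma~\ref{exp} approximates $n^2(\C-\C^0)$ by $w$,
Lemma~\ref{stat} evaluates $a$ and $V$, and Lemma~\ref{loc} specializes the
approximation to bounded $P$.

\subsection{Proof of Theorems \ref{t1}--\ref{t3} and \ref{t4}.1}\label{pos}

In all these cases $a\to0$ and $V\to\sigma^2\Sigma$, by Lemma~\ref{stat} or, for
GCV, by definition. Hence $w(P)\to\mu^{-2}\sigma^4W$ uniformly for bounded $P$,
and \eqref{local} gives \eqref{limit}. The derivative in Theorem~\ref{t2} is read
off from \eqref{grad}. For GCV, $\widehat\sigma^2\to\sigma^2$ by \eqref{basic},
and
\[
\C^0=\widehat\sigma^2(1-p/n)^{-2}
=\widehat\sigma^2(1+2p/n+3p^2/n^2)+O_p(n^{-3}).
\]

Let $\mathscr X$ be admissible and meet $\eta^*$. By \eqref{limit}, all
minimizers of $\C$ on $\mathscr X$ satisfy $W\le\min W+o_p(1)$. By compactness and
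continuity, they all approach $\eta^*\cap\mathscr X$. This proves a.o. Now take
for $\mathscr X$ a closed ball in the interior of $\Omega$ that meets $\eta^*$
only at its centre. The minimizers approach the centre, so they are stationary
points of $\C$ with probability tending to one. The centre is a stationary point
of $W$. This proves a.o.\ to the first order.\qed

\subsection{Proof of Theorems \ref{t4}.2 and \ref{t5}}

Here $\mu=(r-1)/r$, and both formulas follow by inserting Lemma~\ref{stat} into
\eqref{grad}. For RFCV we may replace $ab^T$ by $a\beta^T$: Assumption~\ref{a4}
gives $D_n=o(n)$, so
\begin{equation}\label{ab}
\|a\|\,\|b-\beta\|=o_p(\sqrt n)\,O_p(n^{-1/2})=o_p(1).
\end{equation}
The products $\varepsilon_i\varepsilon_j$, $i<j$, are centred and uncorrelated,
and their coefficients in $S_n'$ are $O(1/n)$. So $S_n'$ is centred with bounded
variance. By Lemma~\ref{stat}.3, $\Tr V=(\mu n)^{-1}\sum_s\|u_s\|^2$ has a
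nonconstant limit in law, so $S_n'\not\to0$. The failure of optimality is shown
in Theorem~\ref{t6}.2.\qed

\subsection{Proof of Theorem \ref{t6}}

1) The matrix $Q$ of Lemma~\ref{exp} has eigenvalues $\eta\tau/(\eta+\tau)$, where
$\tau$ runs over the eigenvalues of $\mu H$. Its condition number is therefore at
most that of $H$, which is bounded, and $\|Q\|\ge\frac12\min(\eta,\mu\|H\|)$.
Since $\beta\ne0$, $a\to0$ and $V\to\sigma^2\Sigma$, Lemma~\ref{exp} provides
constants $c_1,c_2>0$ such that, with probability tending to one,
\[
n^2\big(\C(\eta)-\C(0)\big)\ge c_1\|Q\|^2-c_2\|Q\|\qquad\text{for all }\eta>0.
\]
For large $n$ the right side is positive whenever
$\eta>\bar\eta:=\max(2c_2/c_1,\eta^*)$. So the global minimizers are the
minimizers on $[0,\bar\eta]$. The convergence in \eqref{limit} is uniform on this
interval, by \eqref{local} and because both sides vanish at $0$. The compactness
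argument of Section~\ref{pos} finishes the proof.

2) By \eqref{grad} with $K=\sigma^2I_p/\eta$, uniformly for $\eta$ near $\eta^*$,
\[
\tfrac12\mu^2n^2\C'(\eta)=(\eta-\eta^*)\beta^T\Sigma^{-1}\beta+Z_n+o_p(1),\qquad
Z_n=\mu^2a^Tb-\Tr(\Sigma^{-2}V)+\sigma^2\Tr\Sigma^{-1}.
\]
Each form of optimality provides stationary points of $\C$ that tend to
$\eta^*$. So, whether or not $r$ is fixed,
\begin{equation}\label{nec}
\text{each form of optimality implies } Z_n\to0 .
\end{equation}
For HOCV, $Z_n/\sqrt n=r\beta^T\Sigma^{-1}g_s+o_p(1)$ has a nondegenerate normal
limit by Lemma~\ref{stat}.3, so $Z_n\not\to0$.

For RFCV, let $z_n$ and $z$ be as in Lemma~\ref{stat}.3. By \eqref{ab} and
$\sum_su_s=0$,
\[
Z_n=\ell_n^Tz_n+q(z_n)+o_p(1),
\]
where the vectors $\ell_n$ are deterministic and $q$ is a fixed polynomial of
degree exactly two. Along a subsequence, $(\ell_n,1)/(1+\|\ell_n\|)$ tends to
some $(\ell,\theta)\ne0$. Then $Z_n/(1+\|\ell_n\|)$ converges in law to
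$\ell^Tz+\theta q(z)$. A nonzero polynomial of a nondegenerate normal vector is
almost surely nonzero, so again $Z_n\not\to0$.\qed

\subsection{Proof of Proposition \ref{prop}}

If $r\to\infty$, then $V\to\sigma^2\Sigma$ and $b\to\beta\ne0$, so optimality
forces $a\to0$ by \eqref{nec}. For both necessity claims it thus suffices to show
that $a\to0$ implies $D_n\to0$.

Write $a=v^Te$, where $v_i=F_sx_i$ for $i\in s$. As $e$ is the projection of
$\varepsilon$ orthogonal to $X$, the variable $a$ is centred normal with variance
$\sigma^2\min_\theta\|v-\theta X\|^2$. We have $H_s\ge k$, and the mean value
theorem applied to $F_s=nH/T_s^2$ gives $|F_s-F_{s'}|\ge2n|H_s-H_{s'}|/H^2$.
Therefore
\[
\Var a=\sigma^2\min_\theta\sum_sH_s(F_s-\theta)^2
\ge\frac{\sigma^2k}{2r}\sum_{s,s'}(F_s-F_{s'})^2\ge2\sigma^2(n/H)^4D_n,
\]
which proves the implication.

For $x_i^2=1+i^{-1/4}$, every set of size $k$ has $H_s/k=1+O(k^{-1/4})$,
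uniformly. So the assumptions hold with $\Sigma=1$. But
$H_{s_1}-H_{s_2}\ge(1-2^{-1/4})k^{3/4}$, so $D_n$ is at least a positive constant
times $k^{1/2}/r^3$.\qed

\section{Technical Lemmas}

For GCV we use only Assumption~\ref{a1}. For the other methods we use Assumptions
\ref{a1}, \ref{a3} and \ref{a4}, with $r$ fixed for HOCV. Throughout, $n$ is
large.

The residual $e$ is the orthogonal projection of $\varepsilon$ on the null space
of $X^T$, and $b-\beta$ has mean zero and covariance $\sigma^2H^{-1}$. With the
law of large numbers, this gives
\begin{equation}\label{basic}
\sum_ix_ie_i=0,\qquad E\|e-\varepsilon\|^2=p\sigma^2,\qquad
\widehat\sigma^2\to\sigma^2,\qquad b-\beta=O_p(n^{-1/2}).
\end{equation}
Since $Eee^T\preceq\sigma^2I_n$, any deterministic vectors $v_i$ satisfy
\begin{equation}\label{var}
E\Big\|\sum_iv_ie_i\Big\|^2\le\sigma^2\sum_i\|v_i\|^2 .
\end{equation}
In particular, $\av{\|u_s\|^2}=O_p(k)$ and $V=O_p(1)$. Finally, uniformly in $s$,
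\begin{equation}\label{design}
\|H_s\|\le c^2k,\qquad nT_s^{-1}\to(\mu\Sigma)^{-1},\qquad
F_s\to\mu^{-2}\Sigma^{-1},\qquad \av{H_s}/k\to\Sigma .
\end{equation}
The limit of $nT_s^{-1}$ follows from the first bound if $\lambda=0$, and from
Assumption~\ref{a4} otherwise. The last limit is Assumption~\ref{a4} for HOCV,
while $\av{H_s}/k=H/n$ for LKOCV and RFCV.

\subsection{Expansion of the Cost}

Put
\[
Q=\big(K/\sigma^2+(\mu H)^{-1}\big)^{-1},\qquad
Q_s=\big(K/\sigma^2+T_s^{-1}\big)^{-1}.
\]
For positive definite $K$ we have $0\prec Q\preceq\mu H$ and
$0\prec Q_s\preceq T_s$. To obtain derivatives, we also let $K$ range over a ball
$\mathcal B=\{K\in\mathbb C^{p\times p}:\|K-K_0\|\le\kappa/2\}$, where $K_0$ is a
fixed real symmetric matrix with $K_0\succeq\kappa I_p$, $\kappa>0$. On
$\mathcal B$, the Neumann series bounds $\|P\|$, $\|Q\|$ and $\|Q_s\|$ by
$2\sigma^2/\kappa$. The costs are holomorphic there when their squared norms are
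read as $v^Tv$. On both domains, $Q$ and $Q_s$ are uniformly $O(n)$.

\begin{lem}\label{exp}
Uniformly over all positive definite $K$, and uniformly over $\mathcal B$,
\[
n^2(\C-\C^0)=w(Q)+o_p(1)\big(\|Q\|+\|Q\|^2\big).
\]
\end{lem}

\begin{proof}
Let $b_s$ be the LS estimator trained on $s^c$. From
$\sum_{i\notin s}x_ie_i=-u_s$ and $(T_s+P)^{-1}T_s=I_p-T_s^{-1}Q_s$ we get
\[
b_s=b-T_s^{-1}u_s,\qquad X_s^T(y_s-X_sb_s)=HT_s^{-1}u_s,\qquad
\widehat\beta_{s^c}=b_s-T_s^{-1}Q_sb_s .
\]
Expanding the square in \eqref{cv} gives the exact identity
\begin{equation}\label{exact}
n^2(\C-\C^0)=\frac{2n}k\av{u_s^TF_sQ_sb_s}+\av{(Q_sb_s)^TB_s(Q_sb_s)},\qquad
B_s=\frac{n^2}kT_s^{-1}H_sT_s^{-1}.
\end{equation}
Next, $Q_s-Q=Q_s\big((\mu H)^{-1}-T_s^{-1}\big)Q$, and the middle factor is
$o(1/n)$ by \eqref{design}. As $Q_s=O(n)$, this gives $\|Q_s-Q\|=o(1)\|Q\|$. Hence
$\|Q_s\|\le2\|Q\|$, and the same identity now gives
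$\|Q_s-Q\|=o(1/n)\|Q\|^2$.

Consider the second average in \eqref{exact}. We have
$\av{\|b_s-\beta\|^2}=o_p(1)$, and so
$\av{\|Q_sb_s-Q\beta\|^2}=o_p(1)\|Q\|^2$. By \eqref{design}, the $B_s$ are bounded
and $\av{B_s}\to\mu^{-2}\Sigma^{-1}$. By the Cauchy--Schwarz inequality, this
average equals $\mu^{-2}\beta^TQ^T\Sigma^{-1}Q\beta+o_p(1)\|Q\|^2$.

In the first average, write $Q_sb_s=Qb-QT_s^{-1}u_s+(Q_s-Q)b_s$. The first piece
contributes exactly $2a^TQb$. By \eqref{design} and $\av{\|u_s\|^2}=O_p(k)$, the
second contributes
\[
-\frac2k\av{u_s^TF_sQ(nT_s^{-1})u_s}
=-2\mu^{-2}\Tr(\Sigma^{-1}Q\Sigma^{-1}V)+o_p(1)\|Q\|.
\]
By Cauchy--Schwarz, the third contributes
$(n/k)\,O_p(\sqrt k)\,o(1/n)\|Q\|^2=o_p(1)\|Q\|^2$.

For GCV, put $t=\Tr(H^{-1}Q)=O(1)$. Then $\Tr M=p-t$ and
$\|y-X\widehat\beta\|^2=\|e\|^2+b^TQ^TH^{-1}Qb$. Hence
\[
n^2(\C-\C^0)=\frac{n^2}{(n-p+t)^2}\Big[b^TQ^T(nH^{-1})Qb
-\frac{\|e\|^2}{n-p}\Big(2+\frac t{n-p}\Big)\Tr(nH^{-1}Q)\Big],
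\]
and the claim follows from \eqref{basic} and $nH^{-1}\to\Sigma^{-1}$.
\end{proof}

\subsection{The Two Statistics}

\begin{lem}\label{stat}
\begin{enumerate}[1)]
\item For RFCV, $E\|a\|^2=O(D_n)$. If $r\to\infty$, then $V\to\sigma^2\Sigma$.
\item For LKOCV, $E\|a\|^2=O(1/n)$ and $V\to\sigma^2\Sigma$.
\item Let $r$ be fixed. Then $u_s/\sqrt n=g_s+o_p(1)$ for every fold, and
$z_n=(u_{s_1},\dots,u_{s_{r-1}})/\sqrt n$ converges in law to a nondegenerate
normal vector $z$. For RFCV, $V=\sigma^2\Sigma+S_n'+o_p(1)$. For HOCV,
$a/\sqrt n=r\mu^{-2}\Sigma^{-1}g_s+o_p(1)$.
\end{enumerate}
In particular, $a=O_p(\sqrt n)$ in every case.
\end{lem}

\begin{proof}
\emph{The vector $a$ in 1) and 2).} Each index lies in a fraction $k/n$ of the
validation sets. Let $\bar F_i$ be the average of $F_s$ over the sets containing
$i$. For any $j$, \eqref{basic} and \eqref{var} give
\[
a=\sum_i\bar F_ix_ie_i=\sum_i(\bar F_i-\bar F_j)x_ie_i,\qquad
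E\|a\|^2\le\sigma^2c^2\sum_i\|\bar F_i-\bar F_j\|^2 .
\]
Since the matrices $nT_s^{-1}$ are bounded,
$\|F_s-F_{s'}\|=O(1/n)\|H_s-H_{s'}\|$. For RFCV, averaging the bound over $j$
gives $E\|a\|^2=O(D_n)$. For LKOCV, the transposition of $i$ and $j$ maps the sets
containing $i$ bijectively onto those containing $j$, and changes each $H_s$ by at
most $2c^2$. So $\|\bar F_i-\bar F_j\|=O(1/n)$ and $E\|a\|^2=O(1/n)$.

\emph{The matrix $V$ in 1).} Here $V=n^{-1}\sum_su_su_s^T$. The vectors
$\xi_s=X_s^T\varepsilon_s$ are independent, and $E\|\xi_s\|^4=O(k^2)$ by
Assumption~\ref{a3}. So $n^{-1}\sum_s\xi_s\xi_s^T$ has mean $\sigma^2H/n$, and its
entries have variance $O(rk^2/n^2)=O(1/r)$. Thus
\begin{equation}\label{lln}
n^{-1}\sum_s\xi_s\xi_s^T\to\sigma^2\Sigma\qquad\text{if }r\to\infty.
\end{equation}
By Cauchy--Schwarz we may replace $\xi_s$ by $u_s$, because
$n^{-1}\sum_s\|u_s-\xi_s\|^2\le c^2\|e-\varepsilon\|^2/r\to0$.

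\emph{The matrix $V$ in 2).} Two distinct indices lie together in a fraction
$k(k-1)/(n(n-1))$ of the sets. Since $\sum_ix_ie_i=0$, it follows that
\[
V=\frac{n-k}{\mu(n-1)}\cdot\frac1n\sum_ie_i^2x_ix_i^T .
\]
This tends to $\sigma^2\Sigma$ by the case $r=n$ of 1).

\emph{Part 3).} We have $u_s=\xi_s-H_sH^{-1}X^T\varepsilon$ and
$H_sH^{-1}\to I_p/r$, so $u_s/\sqrt n=g_s+o_p(1)$. By Lyapunov's central limit
theorem, the $\xi_s/\sqrt n$ converge in law to independent
$N(0,\sigma^2\Sigma/r)$ vectors. Hence $z$ has the nonsingular covariance
$(I_{r-1}-\mathbf 1\mathbf 1^T/r)\otimes\sigma^2\Sigma/r$. For HOCV, $a=rF_su_s$,
and \eqref{design} gives the claim. For RFCV,
\[
V+o_p(1)=\frac{r}{(r-1)n}\Big(\sum_s\xi_s\xi_s^T
-\frac1rX^T\varepsilon\varepsilon^TX\Big)
=\frac1n\sum_i\varepsilon_i^2x_ix_i^T+S_n',
\]
and the first term on the right tends to $\sigma^2\Sigma$ by \eqref{lln} for folds
of size one.
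\end{proof}

\subsection{Bounded Regularization and Derivatives}

\begin{lem}\label{loc}
Uniformly over positive definite $P$ in a bounded set,
\begin{equation}\label{local}
n^2(\C-\C^0)=w(P)+o_p(1).
\end{equation}
Uniformly over symmetric $K$ near any positive definite $K_0$,
\begin{equation}\label{grad}
n^2\frac{\partial\C}{\partial K}
=2\sigma^2K^{-1}\Big[\mu^{-2}\Sigma^{-1}
\big(V\Sigma^{-1}-\sigma^2K^{-1}\beta\beta^T\big)-ab^T\Big]K^{-1}+o_p(1).
\end{equation}
\end{lem}

\begin{proof}
On the given bounded set, and on $\mathcal B$, both $P$ and $Q$ are bounded, and
$P-Q=P(\mu H)^{-1}Q=O(1/n)$. As $a=O_p(\sqrt n)$ and $V=O_p(1)$, we get
$w(Q)-w(P)=o_p(1)$. So Lemma~\ref{exp} gives \eqref{local} on both domains.

On $\mathcal B$ the remainder in \eqref{local} is holomorphic. Cauchy's estimate
states that $|f'(0)|\le\rho^{-1}\sup_{|\zeta|\le\rho}|f(\zeta)|$ for $f$
holomorphic on that disc. Applied to each entry of $K$, it shows that the
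derivatives of the remainder are uniformly $o_p(1)$ on the concentric ball of half
the radius. It remains to differentiate the quadratic \eqref{w}:
\[
\frac{\partial w}{\partial P}
=2ab^T+2\mu^{-2}\big(\Sigma^{-1}P\beta\beta^T-\Sigma^{-1}V\Sigma^{-1}\big),\qquad
\frac{\partial w}{\partial K}=-\sigma^2K^{-1}\frac{\partial w}{\partial P}K^{-1}.
\qedhere
\]
\end{proof}

\end{document}
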